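\documentclass[english]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{lmodern,babel,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{remark}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tp}{\overset{p}{\to}}
\newcommand{\MAL}{\hat\theta_{MAL}}
\newcommand{\ML}{\hat\theta_{ML}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Maximum Approximated Likelihood Estimation with the Optimal Number of Quadrature Points}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Likelihood contributions that are intractable integrals are often replaced by a quadrature rule. Griebel, Heiss, Oettershagen and Weiser showed that the resulting estimator is efficient if the uniform quadrature error is $o(n^{-1/2})$. We give a necessary and sufficient condition for efficiency and show that an error of $o(n^{-1/4})$ is enough for rules that are calibrated to the model. Suppose that the integrand is smooth in the parameter and has $k\ge0$ derivatives in $d$ latent variables. Then one positive rule with $n^{d/(4k+2d)}$ points, shared by all observations, gives an efficient estimator. This order is optimal among all rules that depend on neither the data nor the parameter. If finitely many weights may depend on the parameter, then under a rank condition the number of points may grow arbitrarily slowly.
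\end{abstract}

\section{Introduction}

Let $z_1,\dots,z_n$ be an i.i.d.\ sample from a density $f(\cdot,\theta_0)$, where $\theta_0\in\Theta\subset\R^p$. The maximum likelihood estimator $\ML$ maximizes $L_n(\theta)=\frac1n\sum_i\log f(z_i,\theta)$. In models with latent variables,
\begin{equation}\label{eq:int}
f(z,\theta)=\int_\Omega\varphi(v,z,\theta)\,\omega(\rd v)
\end{equation}
for a probability measure $\omega$ on $\Omega\subset\R^d$. Replacing the integral by a quadrature rule $U(h)=\sum_jw_jh(v_j)$ with $R(n)$ points gives the \emph{maximum approximated likelihood} (MAL) estimator
\begin{equation}\label{eq:mal}
\MAL\in\arg\max_{\theta\in\Theta}\frac1n\sum_{i=1}^n\log\tilde f_n(z_i,\theta),\qquad \tilde f_n(z,\theta)=U(\varphi(\cdot,z,\theta)).
\end{equation}
Each evaluation of this objective takes $nR(n)$ evaluations of $\varphi$. We call $\MAL$ \emph{efficient} if $\sqrt n(\MAL-\ML)\tp0$ for every choice of maximizers, and we ask how slowly the \emph{link function} $R$ may grow without loss of efficiency.

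\citet{GHOW}, GHOW below, assume that $f$ is bounded away from zero and that $f$ and its first two derivatives in $\theta$ are approximated uniformly in $(z,\theta)$. Their main result, Theorem 8, gives efficiency if
\begin{equation}\label{eq:ghow}
\sqrt n\,\mathcal E(R(n))\to0,
\end{equation}
where $\mathcal E(r)$ is the uniform error of the $r$-point rule for $f$ and $\nabla_\theta f$. This asks for more than $n$ Monte Carlo draws, or for more than $n^{d/(2k)}$ deterministic points if $\varphi$ has $k$ derivatives in $v$.

Related sufficient conditions are given by \citet{AGH} and \citet{Ogden}, and \citet{BST} treat adaptive quadrature with growing group sizes. More is known for simulation. If all observations share the same $r$ i.i.d.\ draws, the estimator has an additional variance of order $1/r$, so $r/n\to\infty$ is needed in general \citep{Lee92,SG,AGHL}. With separate draws for each observation, $r/\sqrt n\to\infty$ suffices \citep{Lee95}. \citet{KS} explain this by an expansion in powers of the approximation error: separate draws average out the linear term and leave the quadratic one.

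This paper improves on \eqref{eq:ghow} in three steps.
\begin{enumerate}
\item We give a necessary and sufficient condition for efficiency (Theorem \ref{thm:crit}). It needs neither a lower bound on $f$ nor uniformity in $z$.
\item We show that the linear term can be removed by one deterministic positive rule, common to all observations and all $\theta$ (Theorem \ref{thm:cal}). A suitable rule can also be found from $\sqrt n$ pilot observations (Theorem \ref{thm:pilot}). This leads to our main result, Theorem \ref{thm:main}: efficiency is attainable in every model of smoothness $k$ if and only if
\begin{equation}\label{eq:link}
\liminf_{n\to\infty}\ R(n)\,n^{-d/(4k+2d)}>0 .
\end{equation}
Thus $n$ is replaced by $\sqrt n$ for $k=0$, and $\sqrt n$ by $n^{1/6}$ for $k=d=1$. The lower bound allows signed weights, random rules and a different rule for each observation.
\item We show that, under a rank condition, \eqref{eq:ghow} can be dropped altogether after adding a fixed number of points whose weights depend on $\theta$ (Theorem \ref{thm:free}).
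\end{enumerate}
Steps 2 and 3 use more derivatives with respect to $\theta$ than GHOW do, and their rules depend on the model. Some such dependence is unavoidable (Remark \ref{rem:univ}).

Other approaches reduce the cost by changing the estimator. They include bias corrections \citep{KS}, multilevel objectives \citep{GGO}, indirect inference \citep{GMR} and simulated scores \citep{HM,LLSS,Mendes}. Our lower bound does not apply to them.

We borrow several tools. The split into a linear and a quadratic term follows \citet{Lee92} and \citet{KS}. Selecting points under exact linear constraints is the idea of balanced sampling \citep{DT}, and we carry it out by the rounding method of \citet{Bansal}. Positive randomized rules with similar error bounds and oversampling are due to \citet{MN}. The lower bound uses the bump functions with random signs of \citet{Bakh}.

Section \ref{s:M} contains a lemma on extremum estimators, and Section \ref{s:MAL} derives the criterion for efficiency. Section \ref{s:rules} constructs the rules and proves their optimality. Examples follow in Section \ref{s:ex}. The rounding lemma is proved in the Appendix.

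\section{Asymptotic theory for perturbed objective functions}\label{s:M}

Throughout, $\Theta$ is compact and convex with nonempty interior. The symbols $\nabla$, $\nabla^2$ and $D^\alpha$ refer to $\theta$. Positive constants $c,C$ do not depend on $n$ or on the number of points, and may change from line to line.

We call a twice continuously differentiable objective function $Q_n$ \emph{regular} at an interior point $\theta_0$ if
\begin{itemize}
\item[(R1)] $Q_n$ converges uniformly in probability to a continuous function with unique maximizer $\theta_0$;
\item[(R2)] $\nabla^2Q_n$ converges in probability, uniformly near $\theta_0$, to a function that is continuous at $\theta_0$ and has a nonsingular value $H$ there;
\item[(R3)] $\sqrt n\,\nabla Q_n(\theta_0)$ has a centered normal limit.
\end{itemize}
These are the usual conditions of \citet[Theorems 2.1 and 3.1]{NM}.

\begin{lemma}\label{lem:M}
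Let $\hat\theta$ maximize $Q_n$ and let $\tilde\theta$ maximize $Q_n+D_n$. Assume that
(i) $Q_n$ is regular at $\theta_0$;
(ii) $D_n\in C^2(\Theta)$ with probability tending to one, and $\sup_\Theta(|D_n|+\|\nabla^2D_n\|)\tp0$;
(iii) $\nabla D_n(\theta_0)=b_n+o_p(n^{-1/2})$.
Then $\tilde\theta$ is consistent and
\[
\sqrt n(\tilde\theta-\hat\theta)=\big(-H^{-1}+o_p(1)\big)\sqrt n\,b_n+o_p(1).
\]
\end{lemma}

\begin{proof}
Both objectives have the same uniform limit, so both maximizers are consistent. With probability tending to one they satisfy the first-order conditions. Hence
\[
0=\nabla Q_n(\theta_0)+H_n(\hat\theta-\theta_0),\qquad
0=\nabla Q_n(\theta_0)+\nabla D_n(\theta_0)+\tilde H_n(\tilde\theta-\theta_0),
\]
where $H_n$ and $\tilde H_n$ are the Hessians averaged along the respective segments. Both tend to $H$ in probability by (R2) and (ii). Solve the two equations, subtract, and use (R3) and (iii).
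\end{proof}

\section{Efficiency of maximum approximated likelihood}\label{s:MAL}

Let $f(\cdot,\theta)>0$ be probability densities with respect to a $\sigma$-finite measure $\nu$. In conditional models the distribution of the regressors is part of $\nu$. We call $\theta_0$ \emph{regular} if, under $\theta_0$, the function $L_n$ is regular at $\theta_0$ with $H=-\cI$ and with limit $N(0,\cI)$ in (R3). Here $\cI$ is the Fisher information. We put $\log u=-\infty$ for $u\le0$. The estimator does not exist if the objective is $-\infty$ on all of $\Theta$.

\subsection{A criterion in terms of likelihood contributions}

Let $\tilde f_n$ be any approximation that is twice continuously differentiable in $\theta$. It may be random, provided that it is independent of the sample. We write $E_0$ and $P_0$ for integration over $z\sim f(\cdot,\theta_0)$ with $\tilde f_n$ held fixed. The relative error and its size are
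\[
\rho_n=\tilde f_n/f-1,\qquad
\Delta_n(z)=\sup_{\theta\in\Theta}\max\big\{|\rho_n(z,\theta)|,\|\nabla\rho_n(z,\theta)\|,\|\nabla^2\rho_n(z,\theta)\|\big\}.
\]
The \emph{score bias} is
\[
b_n=E_0\big[1_{\{\Delta_n\le1/2\}}\nabla\log(1+\rho_n(z,\theta_0))\big].
\]

\begin{thm}\label{thm:crit}
Assume that (i) $\theta_0$ is regular; (ii) $E_0\Delta_n^2\tp0$; (iii) $nP_0(\Delta_n>1/2)\tp0$. Then $\MAL$ is consistent, and the following are equivalent:
\begin{itemize}
\item[(a)] $\sqrt n\,b_n\tp0$;
\item[(b)] $\MAL$ is efficient;
\item[(c)] $\sqrt n(\MAL-\theta_0)\overset{d}{\to}N(0,\cI^{-1})$.
\end{itemize}
\end{thm}

\begin{proof}
By (iii), with probability tending to one $\Delta_n(z_i)\le1/2$ for all $i\le n$. The objective is then $L_n+D_n$ with
\[
D_n(\theta)=\frac1n\sum_{i=1}^n1_{\{\Delta_n(z_i)\le1/2\}}\log(1+\rho_n(z_i,\theta)).
\]
Each summand and its first two derivatives are bounded by $4\Delta_n(z_i)$. Markov's inequality, given $\tilde f_n$, yields condition (ii) of Lemma \ref{lem:M}. Given $\tilde f_n$, the vector $\nabla D_n(\theta_0)$ has mean $b_n$ and total variance at most $16E_0\Delta_n^2/n$. This yields condition (iii) of the lemma. Thus $\MAL$ is consistent and
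\begin{equation}\label{eq:exp}
\sqrt n(\MAL-\ML)=(\cI^{-1}+o_p(1))\sqrt n\,b_n+o_p(1).
\end{equation}
So (a) implies (b), and (b) implies (c).

If (c) holds, then $\sqrt n\,b_n$ is tight by \eqref{eq:exp}. Let $B$ be a limit in distribution of $\cI^{-1}\sqrt n\,b_n$ along a subsequence. As $b_n$ is independent of $\ML$, the convolution of $N(0,\cI^{-1})$ with the law of $B$ equals $N(0,\cI^{-1})$. Comparing characteristic functions gives $B=0$, which proves (a).
\end{proof}

In the setting of GHOW, $f$ is bounded below and has bounded first and second derivatives. Their assumptions then give $\sup_z\Delta_n\to0$ and $\|b_n\|\le C\mathcal E(R(n))$. Hence Theorem \ref{thm:crit} contains their Theorem 8.

\subsection{The required level of accuracy}

Only one average of the error has to be $o(n^{-1/2})$. For the rest, $o(n^{-1/4})$ is enough.

\begin{corollary}\label{cor:quarter}
Assume that (i) $\theta_0$ is regular; (ii) $n^{1/4}\|\Delta_n\|_{L^4(P_0)}\tp0$. Then $\MAL$ is efficient if and only if $\sqrt n\,E_0\nabla\rho_n(z,\theta_0)\tp0$.
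\end{corollary}

\begin{proof}
We have $E_0\Delta_n^2=o_p(n^{-1/2})$ and $nP_0(\Delta_n>1/2)\le16nE_0\Delta_n^4\tp0$, so Theorem \ref{thm:crit} applies. Where $\Delta_n\le1/2$, we have $\|\nabla\log(1+\rho_n)-\nabla\rho_n\|\le2\Delta_n^2$. Elsewhere $\|\nabla\rho_n\|\le2\Delta_n^2$. Therefore $\|b_n-E_0\nabla\rho_n(z,\theta_0)\|\le2E_0\Delta_n^2=o_p(n^{-1/2})$.
\end{proof}

\section{Calibrated approximation algorithms}\label{s:rules}

We return to \eqref{eq:int} and \eqref{eq:mal}. Write $\omega(h)=\int h\,\rd\omega$ and $\psi=\varphi/f$. Since $\omega(\psi(\cdot,z,\theta))=1$, a rule $U$ has the relative error $\rho_U=(U-\omega)(\psi)$. We denote its size by $\Delta_U$. The average in Corollary \ref{cor:quarter} is
\begin{equation}\label{eq:g}
E_0\nabla\rho_U(z,\theta_0)=U(g_{\theta_0}),\qquad\text{where}\quad
g_\theta(v)=\int\nabla\psi(v,z,\theta)f(z,\theta)\,\nu(\rd z).
\end{equation}
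If $\varphi(v,\cdot,\theta)$ is the conditional density of $z$ given $v$, then $-g_\theta(v)$ is the conditional mean of the score. This is the function that produces the additional variance in \citet{Lee92} and \citet{SG}. We \emph{calibrate} a rule by making it nearly exact for $g_\theta$.

Let $m_0=3+\lfloor p/4\rfloor$ and $\mu(\rd z)=\sup_\theta f(z,\theta)\,\nu(\rd z)$. Then $P_0\le\mu$ for every $\theta_0$. We use two conditions.
\begin{itemize}
\item[(A)] $\psi(v,z,\cdot)\in C^{m_0}(\Theta)$, and $\max_{|\alpha|\le m_0}\sup_\theta|D^\alpha\psi|$ belongs to $L^4(\omega\otimes\mu)$.
\item[(B$_m$)] $g_\theta(v)$ exists for all $(v,\theta)$ and is $m$ times continuously differentiable in $\theta$. There is a real-valued $\Gamma\in L^4(\omega)$ with $\|D^\alpha g_\theta(v)\|\le\Gamma(v)$ for all $v$, $\theta$ and $|\alpha|\le m$.
\end{itemize}
Under (A) we may differentiate under $\omega$ for almost every $z$, and $\omega(g_\theta)=0$ by Fubini's theorem.

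Smoothness in $v$ enters through linear spaces $V_r\subset L^4(\omega)$ of dimension at most $r$. Put
\begin{gather*}
d_r(h)=\inf_{u\in V_r}\|h-u\|_{L^4(\omega)},\qquad
B_r(z)=\max_{|\alpha|\le m_0}\sup_\theta d_r\big(D^\alpha\psi(\cdot,z,\theta)\big),\\
\eps(r)=r^{-1/2}\|B_r\|_{L^4(\mu)}.
\end{gather*}
As $m_0-2>p/4$, the Sobolev embedding $W^{m_0,4}(\Theta)\subset C^2(\Theta)$ gives, for almost every $z$ and every rule $U$,
\begin{equation}\label{eq:sob}
\Delta_U(z)^4\le C\sum_{|\alpha|\le m_0}\int_\Theta\big|(U-\omega)\big(D^\alpha\psi(\cdot,z,\theta)\big)\big|^4\,\rd\theta .
\end{equation}

The next lemma is a version of the sub-isotropic rounding of \citet{Bansal}. The Appendix proves it in the form needed here.

\begin{lemma}\label{lem:round}
Let $r\in\N$, and let $V$ be a space of measurable functions on $\Omega$ that contains the constants and has dimension at most $K$. The following hold with an absolute constant $C$, simultaneously for $q=2$ and $q=4$.
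\begin{itemize}
\item[(a)] Let $U^0$ be a rule whose weights lie in $[0,1/r]$ and sum to one. There is a random rule $U$ with weights in $[0,1/r]$, using at most $r+2K$ of the points of $U^0$, such that $U=U^0$ on $V$, $\E U=U^0$, and
\[
\E|(U-U^0)(h)|^q\le Cr^{-q/2}U^0(|h|^q)\quad\text{for all }h.
\]
\item[(b)] Let $V\subset L^4(\omega)$. There is a random rule $U$ with weights in $[0,1/r]$ and at most $r+2K$ points such that $U=\omega$ on $V$, $\E U(|h|)\le4\omega(|h|)$ for all measurable $h$, and
\[
\E|(U-\omega)(h)|^q\le Cr^{-q/2}\omega(|h|^q)\quad\text{for all }h\in L^q(\omega).
\]
\end{itemize}
\end{lemma}

By exactness, $h$ may be replaced by $h-u$ on the right of both displays, for any $u\in V$.

\subsection{Efficiency with a common rule}

\begin{thm}\label{thm:cal}
Assume (A) and (B$_m$) for some $m\ge1$. For each $r$ there is a deterministic rule $U_r$ with positive weights and at most $9r$ points such that
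\[
\|\Delta_{U_r}\|_{L^4(\mu)}\le C\eps(r),\qquad\sup_{\theta\in\Theta}\|U_r(g_\theta)\|\le Cr^{-m/p}.
\]
If $r=r(n)$ satisfies $n^{1/4}\eps(r)\to0$ and $\sqrt n\,r^{-m/p}\to0$, then the MAL estimator based on $U_r$ is efficient at every regular $\theta_0$.
\end{thm}

\begin{proof}
Choose $\lfloor r/(pm^p)\rfloor$ points $\theta_j\in\Theta$ with covering radius at most $Cr^{-1/p}$. Let $G_r$ be spanned by the components of $D^\alpha g_{\theta_j}$ for all $j$ and all $|\alpha|<m$. Then $\dim G_r\le r$. By Taylor's theorem at the nearest $\theta_j$, for each $\theta$ there is $u_\theta\in G_r^p$ with
\[
\|g_\theta(v)-u_\theta(v)\|\le Cr^{-m/p}\,\Gamma(v)\quad\text{for all }v.
\]
For the finitely many $r<pm^p$ this holds with $u_\theta=0$.

Apply Lemma \ref{lem:round}(b) to $V=V_r+G_r+\operatorname{span}\{1,\Gamma\}$ with $K=4r$. The resulting rule $U$ is positive and exact on $V$, and $\omega(g_\theta)=0$. So, for all $\theta$ at once,
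\[
\|U(g_\theta)\|=\|(U-\omega)(g_\theta-u_\theta)\|\le Cr^{-m/p}\big(U(\Gamma)+\omega(\Gamma)\big)=2Cr^{-m/p}\omega(\Gamma).
\]
Moreover $\E|(U-\omega)(h)|^4\le Cr^{-2}d_r(h)^4$. Together with \eqref{eq:sob} this gives
\begin{equation}\label{eq:mean}
\E\|\Delta_U\|_{L^4(\mu)}^4\le C\eps(r)^4 .
\end{equation}
Let $U_r$ be a realization for which the fourth power of the norm does not exceed its mean. The last claim follows from Corollary \ref{cor:quarter} and \eqref{eq:g}.
\end{proof}

This construction uses $g_\theta$, which involves the intractable $f$ and the distribution of the regressors. Both can be avoided by setting aside $M=\lceil\sqrt n\rceil$ observations. Given $r\le N$, proceed as follows.
\begin{enumerate}
\item Independently of the data, draw two independent rules $U'$ and $U^0$ from Lemma \ref{lem:round}(b), with $N$ in place of $r$ and $V=V_N+\operatorname{span}\{1\}$.
\item Compute the MAL estimator $\bar\theta$ from $z_1,\dots,z_M$ with $\tilde f'=U'(\varphi)$. Put
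\[
\hat g(v)=\frac1M\sum_{i=1}^M\nabla\,\frac{\varphi(v,z_i,\theta)}{\tilde f'(z_i,\theta)}\bigg|_{\theta=\bar\theta},
\]
or $\hat g=0$ if $\bar\theta$ does not exist.
\item Apply Lemma \ref{lem:round}(a) to $U^0$ with $V=V_r+\operatorname{span}\{1,\hat g_1,\dots,\hat g_p\}$. This gives a positive rule $U$ with at most $3r+2p+2$ points.
\end{enumerate}

\begin{thm}\label{thm:pilot}
Assume that (i) condition (A) holds and $\theta_0$ is regular; (ii) $n^{1/4}\eps(r)\to0$; (iii) $\sqrt n\,\eps(N)\to0$. Then the MAL estimator computed from $z_{M+1},\dots,z_n$ with the rule $U$ is efficient.
\end{thm}

\begin{proof}
The rule $U$ is independent of $z_{M+1},\dots,z_n$. Omitting $M=o(n)$ observations changes $\ML$ by $o_p(n^{-1/2})$. So it suffices to check the conditions of Corollary \ref{cor:quarter}.

Let $\mathcal F$ be generated by $z_1,\dots,z_M$ and $U'$. Given $\mathcal F$, the function $\hat g$ is fixed and the law of $U^0$ is unchanged. The two parts of Lemma \ref{lem:round} therefore give, for $\mathcal F$-measurable $h$ and $q=2,4$,
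\begin{equation}\label{eq:thin}
\E\big[|(U-U^0)(h)|^q\mid\mathcal F\big]\le Cr^{-q/2}\inf_{u\in V_r}\omega(|h-u|^q).
\end{equation}
Write $U-\omega=(U-U^0)+(U^0-\omega)$ in \eqref{eq:sob}. This yields
\[
\E\|\Delta_U\|^4_{L^4(\mu)}\le C\big(\eps(r)^4+\eps(N)^4\big)=o(1/n).
\]

It remains to bound $U(g_l)$ for each component $g_l$ of $g_{\theta_0}$. Since $U(\hat g_l)=U^0(\hat g_l)$,
\begin{equation}\label{eq:split}
U(g_l)=(U^0-\omega)(g_l)+(U-U^0)(g_l-\hat g_l).
\end{equation}
As $d_N$ is a seminorm, $d_N(g_l)\le E_0B_N$. So the first term is $O_p(\eps(N))=o_p(n^{-1/2})$.

For the second term, let $|h|_r\le d_r(h)$ be the $L^2(\omega)$-distance from $h$ to $V_r$. The bound \eqref{eq:mean} for $U'$ gives $\|\Delta_{U'}\|_{L^4(P_0)}=o_p(n^{-1/2})$. Corollary \ref{cor:quarter} for the pilot sample then gives $\bar\theta-\theta_0=O_p(M^{-1/2})$. Also, with probability tending to one, $\Delta_{U'}(z_i)\le1/2$ for all $i\le M$. On that event the identity $\varphi/\tilde f'=\psi/(1+\rho_{U'})$ and the quotient rule give
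\[
|\hat g_l-g_l|_r\le\Big|\frac1M\sum_{i=1}^M\partial_{\theta_l}\psi(\cdot,z_i,\theta_0)-g_l\Big|_r
+\frac CM\sum_{i=1}^MB_r(z_i)\big(\Delta_{U'}(z_i)+\|\bar\theta-\theta_0\|\big).
\]
The seminorm $|\cdot|_r$ is Hilbertian, so the first summand has second moment at most $E_0B_r^2/M$. Applying the Cauchy--Schwarz and Markov inequalities to the second summand, we obtain $|\hat g_l-g_l|_r=O_p(M^{-1/2}\|B_r\|_{L^4(\mu)})$. By \eqref{eq:thin} with $q=2$, the second term of \eqref{eq:split} is $O_p(M^{-1/2}\eps(r))=o_p(n^{-1/2})$.
\end{proof}

\subsection{The optimal link function}

Let $\omega$ be the uniform distribution on $\Omega=[0,1]^d$, and let $k\ge0$ be an integer. The class $\cM_k$ consists of the models with the following two properties.
\begin{itemize}
\item Condition (A) holds, and (B$_m$) holds for some $m>p(1+2k/d)$.
\item For $|\alpha|\le m_0$ and each $z$, the map $\theta\mapsto D^\alpha\psi(\cdot,z,\theta)$ is continuous into the Sobolev space $W^{k,4}(\Omega)$. The supremum over $\theta$ of its norm belongs to $L^4(\mu)$.
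\end{itemize}

\begin{thm}\label{thm:main}
Let $R:\N\to\N$.
\begin{itemize}
\item[(a)] Assume that \eqref{eq:link} holds. Then every model in $\cM_k$ has a sequence of deterministic positive rules with at most $R(n)$ points for which $\MAL$ is efficient at every regular $\theta_0$.
\item[(b)] Assume that \eqref{eq:link} fails. Then there are a binary response model in $\cM_k$, with $p=1$ and $\frac14\le\varphi\le\frac34$, and a regular $\theta_0$ with the following property. For each $n$, let $U_{n,1},\dots,U_{n,n}$ be rules with real weights whose numbers of points add up to at most $nR(n)$. They may be random, but are independent of the sample and do not vary with $\theta$. Then no maximizer of $\sum_i\log U_{n,i}(\varphi(\cdot,z_i,\theta))$ is $\sqrt n$-consistent at $\theta_0$.
\end{itemize}
\end{thm}

The rules in (b) may be chosen with full knowledge of the model and of $\theta_0$. The idea of the proof is that the quadrature error acts like measurement error in a regressor. It causes an attenuation bias, whose sign is the same for all rules.

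\begin{proof}
(a) Let $V_r$ consist of the piecewise polynomials of degree at most $k$ on the finest partition of $\Omega$ into equal cubes that keeps $\dim V_r\le r$. The Bramble--Hilbert lemma gives $d_r(h)\le Cr^{-k/d}\|h\|_{W^{k,4}}$, and $d_r(h)=O(r^{-(k+1)/d})$ for smooth $h$. Smooth functions are dense, so $r^{k/d}d_r\to0$ uniformly on compact subsets of $W^{k,4}$. Thus $r^{k/d}B_r(z)\to0$ for each $z$, and dominated convergence gives
\begin{equation}\label{eq:rate}
\eps(r)=o(r^{-k/d-1/2}).
\end{equation}
For large $n$ take $r=\lfloor R(n)/9\rfloor\ge cn^{d/(4k+2d)}$. Then $\eps(r)=o(n^{-1/4})$ and $r^{-m/p}=o(n^{-1/2})$, and Theorem \ref{thm:cal} applies.

(b) \emph{Step 1: the model.} Choose $n_1<n_2<\dots$ with
\[
\sqrt{n_l}\,R(n_l)^{-(2k+d)/d}\ge8^l,
\]
and put $\kappa_l=\lceil(4R(n_l))^{1/d}\rceil$. Let $\mathcal Q_l$ be the partition of $\Omega$ into $\kappa_l^d$ equal cubes. Fix a nonzero $\zeta\in C_c^\infty((0,1)^d)$ with $0\le\zeta\le1$, and let $\zeta_Q$ be its copy rescaled to the cube $Q$.

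Let $z=(y,x)\in\{-1,1\}\times[0,1]$, and let $\nu$ be counting measure times Lebesgue measure. The binary digits of $x$ provide independent symmetric signs $\xi_{l,Q}(x)$. For $\theta\in\Theta=[\frac18,\frac13]$ define
\begin{align}
h(v,x)&=\sum_{l\ge1}2^{-l-2}\kappa_l^{-k}\sum_{Q\in\mathcal Q_l}\xi_{l,Q}(x)\big(\zeta_Q(v)-\omega(\zeta_Q)\big),\notag\\
\varphi(v,z,\theta)&=\tfrac12\big(1+y\theta(1+h(v,x))\big).\label{eq:model}
\end{align}
Then $|h|\le\frac12$, the functions $h(\cdot,x)$ are bounded in $C^k(\Omega)$, and $h$ integrates to zero in each of its two arguments. Hence
\[
f=\tfrac12(1+y\theta),\qquad\psi=1+\frac{y\theta}{1+y\theta}\,h,\qquad g_\theta=0 .
\]
The model lies in $\cM_k$, the variables $y$ and $x$ are independent, and $\theta_0=\frac14$ is regular.

Fix $a>0$ and $n=n_l$, with $l$ so large that $\vartheta=\frac14-a/\sqrt n\ge\frac15$. Let $F$ be the event that a maximizer $\hat\theta\ge\vartheta$ exists. We show that $P(F)\le\frac58$ for all large $l$, uniformly over deterministic rules. Conditioning extends this to random rules. Since $a$ is arbitrary, (b) follows.

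Write $U_i=U_{n,i}$, $W_i=U_i(1)$ and $e_i=U_i(h(\cdot,x_i))$. Then $2U_i(\varphi)=W_i+y_i\theta(W_i+e_i)$. Suppose that $W_i\le0$ for some $i$. Given $x_i$, at least one value of $y_i$ makes this expression nonpositive for all $\theta$. Each value has probability at least $\frac38$, so $P(F)\le\frac58$. We may therefore assume that all $W_i>0$. Rescaling the rules does not change the maximizers, so let $W_i=1$.

\emph{Step 2: the quadrature errors.} At least $n/2$ of the rules have at most $2R(n)$ points. Such a rule $U_i$ misses the interior of at least $\kappa_l^d/2$ cubes of $\mathcal Q_l$. The variable $e_i$ is an absolutely convergent series in the independent signs. For a missed cube $Q$, the coefficient of $\xi_{l,Q}$ is $-2^{-l-2}\kappa_l^{-k-d}\omega(\zeta)$. Therefore
\[
\E e_i^2\ge\sigma_l^2:=\tfrac12\,4^{-l-2}\kappa_l^{-2k-d}\omega(\zeta)^2\ge c\,2^ln^{-1/2}.
\]
Such a series satisfies $\E e_i^4\le3(\E e_i^2)^2$, so the Paley--Zygmund inequality gives $P(e_i^2\ge\sigma_l^2/2)\ge\frac1{12}$. As $\sigma_l\le1$,
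\begin{equation}\label{eq:PZ}
\sum_{i=1}^n\E\min(e_i^2,1)\ge\frac{n\sigma_l^2}{48}\ge c\,2^l\sqrt n .
\end{equation}

\emph{Step 3: the sign of the bias.} Put $t_i=y_i(1+e_i)$. Up to a constant, the objective is the concave function $\sum_i\log(1+\theta t_i)$. Define the truncated score
\[
T(t)=\max\Big\{\frac t{1+\vartheta t},\,-8\Big\}\ \text{ if }1+\vartheta t>0,\qquad T(t)=-8\ \text{ otherwise}.
\]
Then $-8\le T\le5$. On $F$ all $1+\vartheta t_i$ are positive, and by concavity the objective has a nonnegative derivative at $\vartheta$. So $F$ implies $\sum_iT(t_i)\ge0$.

We claim that for $y=\pm1$ and $u\in\R$,
\begin{equation}\label{eq:conc}
T(y+u)+T(y-u)-2T(y)\le-\tfrac15\min(u^2,1).
\end{equation}
If one of $T(y\pm u)$ equals $-8$, the left side is at most $5-8+\frac83=-\frac13$. Otherwise put $s=1+\vartheta y\le\frac54$. Then $s>\vartheta|u|$, and the left side equals
\[
-\frac{2\vartheta u^2}{s(s^2-\vartheta^2u^2)}\le-\frac{2\vartheta u^2}{s^3}\le-\frac{u^2}5 .
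\]

Each $e_i$ is symmetric and independent of $y_i$, and $\E T(y_i)=(\theta_0-\vartheta)/(1-\vartheta^2)\le2a/\sqrt n$. Thus \eqref{eq:conc} and \eqref{eq:PZ} give
\[
\E\sum_iT(t_i)\le2a\sqrt n-\frac1{10}\sum_i\E\min(e_i^2,1)\le(2a-c\,2^l)\sqrt n .
\]
The summands are independent, so their sum has variance at most $64n$. For large $l$, Chebyshev's inequality gives $P(F)\le64/(c\,2^l-2a)^2$, which tends to zero.
\end{proof}

The pilot construction attains the same order. By \eqref{eq:rate}, Theorem \ref{thm:pilot} applies with $r\asymp n^{d/(4k+2d)}$ and $N=r^2$. Evaluating the pilot objective once, or $\hat g$ at all points of $U^0$, takes $O(MN)=O(nr)$ evaluations of $\varphi$ and $\nabla\varphi$. This is the order of one evaluation of the final objective. Like GHOW we count only such evaluations, and not the arithmetic in Lemma \ref{lem:round}.

For $k=0$, part (a) holds for every probability measure $\omega$ on $\R^d$. Indeed, (A) gives \eqref{eq:rate} for any increasing spaces $V_r$ with dense union in $L^4(\omega)$. If $W^{k,4}$ is replaced by the space of dominating mixed smoothness $k$, sparse grid spaces satisfy $d_r(h)\le C_\delta r^{-k+\delta}\|h\|$ for every $\delta>0$ \citep[see][]{DTU}. Theorems \ref{thm:cal} (with $m>p(1+2k)$) and \ref{thm:pilot} then allow any exponent above $1/(4k+2)$. No exponent below it works, since the model of part (b) for $d=1$ can be read as a function of $v_1$. Table \ref{tab} compares the costs.

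\begin{table}[t]
\centering
\begin{tabular}{|l|c|c|}
\hline
Smoothness in $v$ (rule used by GHOW) & GHOW & Calibrated rule\\
\hline
None (Monte Carlo) & $n^{2+\delta}$ & $n^{3/2}$\\
Mixed, order $1$ (quasi-Monte Carlo) & $n^{3/2+\delta}$ & $n^{7/6+\delta}$\\
$d=1$, order $2$ (Gaussian quadrature) & $n^{5/4+\delta}$ & $n^{11/10}$\\
Mixed, order $k$ (sparse grid on the cube) & $n^{1+1/(2k)+\delta}$ & $n^{1+1/(4k+2)+\delta}$\\
\hline
\end{tabular}
\caption{Order of the cost $nR(n)$ that ensures efficiency, for any $\delta>0$. In the last column, smoothness is measured in $L^4$ and the exponents are optimal up to $\delta$.}\label{tab}
\end{table}

\begin{remark}\label{rem:univ}
Deterministic rules that ignore the model cannot improve the exponent of GHOW. Let $k\ge1$, and suppose that one sequence of $R(n)$-point rules with $U_n(1)=1$ is efficient throughout $\cM_k$. Take \eqref{eq:model} with any $h=h(v)\in C^k$ such that $\omega(h)=0$ and $|h|\le\frac12$. The first-order conditions give $(1+U_n(h))\MAL=\ML$, so $\sqrt n\,U_n(h)\to0$. By the uniform boundedness principle, $U_n-\omega$ has norm $O(n^{-1/2})$ as a functional on $C^k$. A sum of bumps on the cubes missed by $U_n$ shows that this norm is at least $cR(n)^{-k/d}$. Hence $R(n)\ge cn^{d/(2k)}$.
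\end{remark}

\subsection{Weights that depend on the parameter}

Theorem \ref{thm:main}(b) concerns weights that do not vary with $\theta$. We now show that a few weights that do vary can cancel the score bias exactly. Put
\[
S=\begin{pmatrix}f\\ \nabla f\end{pmatrix},\qquad A_\theta(v)=\int\psi(v,z,\theta)S(z,\theta)\,\nu(\rd z)\in\R^{p+1}.
\]

\begin{thm}\label{thm:free}
Let $U_r$ be deterministic $r$-point rules. Assume that
(i) $\sup_z\Delta_{U_r}(z)\to0$;
(ii) $f(z,\cdot)\in C^3(\Theta)$, and $\sup_\theta|D^\alpha f|$ is $\nu$-integrable for $|\alpha|\le3$;
(iii) $\psi(v,z,\cdot)\in C^2(\Theta)$, and $D^\alpha\psi(v,\cdot,\cdot)$ is bounded for each $v$ and $|\alpha|\le2$;
(iv) for each $\theta$, the vectors $A_\theta(v)$, $v\in\Omega$, span $\R^{p+1}$.
Then there are points $u_1,\dots,u_J$, independent of $r$, and deterministic functions $c_{j,r}\in C^2(\Theta)$ such that the MAL estimator based on
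\[
\tilde f^*_r(z,\theta)=U_r(\varphi(\cdot,z,\theta))+\sum_{j=1}^Jc_{j,r}(\theta)\varphi(u_j,z,\theta),\qquad r=R(n),
\]
is efficient at every regular $\theta_0$ whenever $R(n)\to\infty$.
\end{thm}

\begin{proof}
By (iv), continuity and compactness, there are $u_1,\dots,u_J$ such that the matrix $A(\theta)$ with columns $A_\theta(u_j)$ has rank $p+1$ for all $\theta$. Its right inverse $A^+=A^t(AA^t)^{-1}$ is $C^2$. We look for weights of the form $A^+(\theta)\lambda$ with $\lambda\in\R^{p+1}$. The relative error is then $\rho_{U_r}+\chi^t\lambda$, where
\[
\chi(z,\theta)^t=\big(\psi(u_1,z,\theta),\dots,\psi(u_J,z,\theta)\big)A^+(\theta).
\]
The function $\chi$ and its first two derivatives are bounded, and $\int S\chi^t\,\rd\nu=\mathrm{Id}$. Define
\[
F_r(\lambda,\theta)=\int S\,\log(1+\rho_{U_r}+\chi^t\lambda)\,\rd\nu,
\]
and define $F_\infty$ in the same way with $0$ in place of $\rho_{U_r}$. For small $\eta>0$, conditions (i)--(iii) give $F_r\to F_\infty$ in $C^2$ on $\{\|\lambda\|\le\eta\}\times\Theta$. Moreover $F_\infty(0,\theta)=0$ and $\partial_\lambda F_\infty(0,\theta)=\mathrm{Id}$ for all $\theta$.

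After decreasing $\eta$, we have $\|\partial_\lambda F_r-\mathrm{Id}\|\le\frac12$ and $\|F_r(0,\theta)\|\le\eta/2$ for large $r$. Then $\lambda\mapsto\lambda-F_r(\lambda,\theta)$ is a contraction of the ball. Its fixed point $\lambda_r(\theta)$ satisfies $\|\lambda_r(\theta)\|\le2\|F_r(0,\theta)\|\to0$ uniformly, and is $C^2$ by the implicit function theorem. Differentiate $F_r(\lambda_r(\theta),\theta)=0$ once and then twice. Since $\partial_\theta F_\infty$ and $\partial^2_\theta F_\infty$ vanish at $\lambda=0$, we find $\lambda_r\to0$ in $C^2(\Theta)$.

Put $(c_{j,r})_j=A^+\lambda_r$. The size of the relative error of $\tilde f_r^*$ tends to zero uniformly in $z$, so Theorem \ref{thm:crit} applies. With $\ell_r=\log(\tilde f_r^*/f)$, the equation $F_r=0$ says that for all $\theta$,
\[
\int\ell_r\,f\,\rd\nu=0\qquad\text{and}\qquad\int\ell_r\,\nabla f\,\rd\nu=0 .
\]
Differentiate the first identity and subtract the second. This gives $\int f\,\nabla\ell_r\,\rd\nu=0$. Hence $b_n=0$ for all large $n$.
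\end{proof}

Theorem \ref{thm:free} is an existence result. The functions $c_{j,r}$ do not depend on the sample, but they depend on $f$ and $\nu$, and we do not bound the cost of computing them.

\section{Examples}\label{s:ex}

\paragraph{Example 1}
Consider a random effects probit model for a fixed number of periods,
\[
\varphi(v,z,\theta)=\prod_t\Phi\big(y_t(x_t\cdot\beta+\sigma q(v,x_t))\big),\qquad\theta=(\beta,\sigma),
\]
with $y_t=\pm1$, bounded regressors, and $v$ uniform on $[0,1]^d$. Let the known function $q(\cdot,x)$ be bounded in $W^{k,\infty}$, uniformly in $x$. Thresholds in the latent effect correspond to $k=0$, and kinks to $k=1$.

Here $f$ is bounded below, and every $D^\alpha\psi(\cdot,z,\theta)$ is bounded in $W^{k,\infty}$ uniformly in $(z,\theta)$. So the model lies in $\cM_k$. For $k=0$, order $\sqrt n$ common points suffice in every dimension. For $k=d=1$, order $n^{1/6}$ suffices, whereas \eqref{eq:ghow} with the error bound $O(1/r)$ asks for more than $\sqrt n$.

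\paragraph{Example 2}
In the random coefficients logit model, $\omega=N(0,\mathrm{Id})$ and
\[
\varphi(v,z,\theta)=\Lambda\big(y\,x\cdot(\bar\beta+\mathbf Cv)\big),\qquad\Lambda(t)=\frac1{1+e^{-t}},\qquad\theta=(\bar\beta,\mathbf C).
\]
Let $\mathbf C$ be lower triangular with positive diagonal throughout $\Theta$. Then $f\ge\frac12\Phi(-\|\mathbf C^{-1}\bar\beta\|)$ is bounded below. Differentiating the normal density of the coefficients gives
\begin{equation}\label{eq:logit}
\nabla f(z,\theta)=\omega\big(\varphi(\cdot,z,\theta)\,\pi_\theta\big)
\end{equation}
for a vector $\pi_\theta$ of polynomials in $v$ of degree at most two.

First let $d\ge2$, and let $x$ have support $\R^d$ and finite moments of all orders. By \eqref{eq:logit}, $\nabla f$ is bounded. For a positive rule and $x$ orthogonal to $\bar\beta+\mathbf Cv_1$, however, $\|\nabla\tilde f\|\ge w_1\|x\|/4$. So $\mathcal E(r)=\infty$ and \eqref{eq:ghow} fails for every positive rule. On the other hand, each $D^\alpha\psi$ is bounded by a polynomial in $\|x\|$ and $\|v\|$. Hence (A) and all (B$_m$) hold, and Theorems \ref{thm:cal} and \ref{thm:pilot} apply.

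For the rate, let $V_r$ consist of piecewise polynomials of degree below $k$ on a uniform partition of $[-r^{1/(2d)},r^{1/(2d)}]^d$, extended by zero. Taylor's theorem and the Gaussian tail give $\eps(r)=O(r^{-k/(2d)})$. As $k$ is arbitrary, $R(n)=\lceil n^\gamma\rceil$ suffices for every $\gamma>0$.

Now let $x$ be bounded, and let the Fisher information $\cI(\theta)$ be nonsingular on $\Theta$. Then conditions (ii) and (iii) of Theorem \ref{thm:free} hold. By the uniform law of large numbers, (i) holds for almost every sequence of Monte Carlo draws. By \eqref{eq:logit},
\[
\int A_\theta(v)\,\big(1,\pi_\theta(v)^t\big)\,\omega(\rd v)=\int\frac{SS^t}f\,\rd\nu=\diag(1,\cI(\theta)),
\]
which implies (iv). With the added points of Theorem \ref{thm:free}, the number of common draws may therefore grow arbitrarily slowly.

\section{Summary and conclusions}

Efficiency of the MAL estimator is decided by the bias of the approximated score. The linear part of this bias is the quadrature error for a single function, and calibration removes it at the price of a constant factor in the number of points. In general, no rule that is free of the data and the parameter removes the quadratic part. Together, these facts identify $n^{d/(4k+2d)}$ as the optimal link function for smoothness $k$. Under a rank condition, parameter-dependent weights remove the whole bias.

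The lower bound is a worst-case statement over $\cM_k$. Particular models may need fewer points, and rules that adapt to each observation are not covered. We have not studied the finite-sample behavior of calibrated rules or their fast construction.

\appendix
\section{Appendix: Technical results}

We prove Lemma \ref{lem:round}. The covariance matrix in the next lemma is a variant of the one in \citet{BG}. The random walk that follows is a continuous-time form of the one in \citet{Bansal}.

\begin{lemma}\label{lem:cov}
Let $W\subset\R^s$ be a subspace with $\dim W\ge s/2$. There is a positive semidefinite matrix $\Sigma$ with trace one and range in $W$ such that $\Sigma\preceq2\diag\Sigma$.
\end{lemma}

\begin{proof}
Let $G$ be positive definite and $D=\diag G$. The matrix $\hat G=D^{-1/2}GD^{-1/2}$ has trace $s$. An orthonormal basis of $D^{1/2}W$ has at least $s/2$ elements, so one of them satisfies $x^t\hat Gx\le2$. Thus there is a unit vector $u\in W$ with $u^tGu\le2u^tDu$. For $\Sigma=uu^t$ this reads
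\[
\tr\big(G(2\diag\Sigma-\Sigma)\big)\ge0 .
\]
By compactness, such a $\Sigma$ exists for every positive semidefinite $G$. The expression is bilinear in $(G,\Sigma)$. The admissible $\Sigma$ form a compact convex set, and so do the positive semidefinite $G$ of trace one. By the minimax theorem, one $\Sigma$ works for all $G$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:round}]
(a) Start from the weight vector $w(0)$ of $U^0$. Call an index $j$ active if $0<w_j<1/r$. Suppose that at least $2K$ indices are active. Let $W$ be the space of vectors $x$ supported on them with $\sum_jx_ju(v_j)=0$ for all $u\in V$. Lemma \ref{lem:cov} provides a matrix $\Sigma$, and we take the one of least Frobenius norm so that the choice is measurable. Let $w$ move as a Brownian motion with covariance $\Sigma$ until another index becomes inactive. This takes finite time almost surely. Repeat until fewer than $2K$ indices are active, and let $U$ have the final weights $w(\infty)$.

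The process $w(t)$ is a bounded continuous martingale that preserves the values of the rule on $V$. Hence $\E U=U^0$ and $\sum_jw_j(t)=1$. At most $r$ final weights equal $1/r$, so at most $r+2K$ are nonzero.

Fix $h$, write $h_j=h(v_j)$, and put
\[
X_t=\sum_jh_j(w_j(t)-w_j(0)),\qquad Z_t=\sum_jh_j^2\langle w_j\rangle_t,\qquad Y_t=\frac1r\sum_jh_j^2w_j(t).
\]
Since $\Sigma\preceq2\diag\Sigma$ in every phase, $\langle X\rangle_\infty\le2Z_\infty$. Let $\mathcal F_t$ be the filtration of the walk. Since $w_j^2\le w_j/r$,
\[
\E[Z_\infty-Z_t\mid\mathcal F_t]=\sum_jh_j^2\big(\E[w_j(\infty)^2\mid\mathcal F_t]-w_j(t)^2\big)\le Y_t .
\]
For $t=0$ this gives $\E X_\infty^2\le2r^{-1}U^0(h^2)$, which is the case $q=2$.

Next, $Y$ is a bounded martingale and $Z$ is absolutely continuous and adapted. Therefore
\[
\E Z_\infty^2=2\,\E\int_0^\infty(Z_\infty-Z_t)\,\rd Z_t\le2\,\E\int_0^\infty Y_t\,\rd Z_t=2\,\E[Y_\infty Z_\infty]<\infty .
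\]
The Cauchy--Schwarz and Jensen inequalities give
\[
\E Z_\infty^2\le4\,\E Y_\infty^2\le4r^{-2}\,\E U(h^4)=4r^{-2}U^0(h^4).
\]
The Burkholder--Davis--Gundy inequality $\E X_\infty^4\le C\,\E\langle X\rangle_\infty^2$ now proves the case $q=4$.

(b) Let $u$ be a vector of functions in $V$ that form an $L^2(\omega)$-orthonormal basis of $V$ modulo null functions. Choose $T$ so large that $\omega(u\tau^t)$ is invertible, where $\tau=u1_{\{\|u\|\le T\}}$. Draw $v_1,\dots,v_L$ independently from $\omega$, and let $\omega_L$ be their empirical measure. Define $U^0$ by the weights
\[
w_j=\frac{1+\tau(v_j)^t\lambda}L,\qquad\lambda=\omega_L(u\tau^t)^{-1}\big(\omega(u)-\omega_L(u)\big).
\]
Then $U^0(u)=\omega(u)$. The null functions in $V$ vanish at all $v_j$ almost surely, so $U^0=\omega$ on $V$.

By the law of large numbers we can choose $L\ge2r$ such that, with probability at least $\frac12$, the vector $\lambda$ exists and $T\|\lambda\|\le r^{-1/2}$. Condition on this event. This at most doubles the expectation of any nonnegative variable. Now $0\le w_j\le2/L\le1/r$, so $\E U^0(|h|)\le4\omega(|h|)$. Moreover
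\[
|(U^0-\omega)(h)|\le|(\omega_L-\omega)(h)|+r^{-1/2}\omega_L(|h|).
\]
The second and fourth moments of i.i.d.\ averages give $\E|(U^0-\omega)(h)|^q\le Cr^{-q/2}\omega(|h|^q)$. Applying (a) conditionally on $U^0$ and using the triangle inequality completes the proof.
\end{proof}

\end{document}
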